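# On Identifying a Gamma-Type Random Measure from Its Truncation Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Completely random measures (CRMs) are commonly simulated by keeping their $M$ largest jumps, as in the Ferguson and Klass algorithm. The discarded mass $T_M$ is the truncation error. We ask whether the law of $T_M$, for a single $M\ge1$, determines the jump intensity, including the intensity of the large jumps that were kept. We consider intensities whose tail is asymptotic to $\theta\log(1/y)$ at the origin, with $0<\theta<\infty$, and find a sharp threshold. If $\theta<1$, every such intensity is determined among all jump intensities. For each $\theta\ge1$, some are not. For every $\theta$, an intensity whose density is asymptotic to $\theta/v$ at the origin is determined. This covers the gamma, beta and superposed gamma processes. As a consequence, matching all moments of the truncation error of a superposed gamma process, at one level, recovers the whole jump intensity.

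**Keywords** Bayesian Nonparametrics · Completely random measures · Ferguson and Klass algorithm · Identifiability · Moment-matching · Superposed gamma process · Trimmed subordinators

## 1 Introduction

Many priors in Bayesian Nonparametrics are built from completely random measures [12, 15]. These usually have infinitely many jumps, and simulation keeps finitely many. The representation of Ferguson and Klass [8] lists the jumps from the largest down, so that stopping after $M$ terms discards as little mass as possible. The discarded mass $T_M$ has been studied through probability bounds [1, 2, 4], Laplace transforms [13] and its effect on marginal likelihoods [6].

Arbel and Prünster [2] observe that their bound on $T_M$ for the superposed gamma process coincides with the corresponding bound for the beta process. They also propose to judge a truncation by comparing moments. This raises a question about the exact error: can two different CRMs have the same law of $T_M$? For $M=0$ the Lévy–Khintchine formula rules this out. For $M\ge1$ the law is a mixture of infinitely divisible laws, and the jumps that would be easiest to detect have been removed.

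The closest earlier work concerns trimmed sums. After partial results, including those of Mori [16], Kesten [11] proved that normalized i.i.d. sums converge in law if and only if they do so with a fixed number of extreme terms removed. Fan [7] proved the analogue for Lévy processes at small times. These theorems assume convergence along the whole sequence, which forces a stable limit. They do not decide whether a given trimmed law determines its Lévy measure, and we know of no published criterion for this.

We treat intensities with tail asymptotic to $\theta\log(1/y)$ at zero, $0<\theta<\infty$, and show that all of them are determined by the law of $T_M$ if and only if $\theta<1$. Those with density asymptotic to $\theta/v$ are determined whatever the value of $\theta$. In both positive statements the competing intensity is arbitrary. Sect. 2 fixes notation. We prove uniqueness in Sect. 3.1, show that the threshold is sharp in Sect. 3.2, and return to moment-matching in Sect. 3.3.

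## 2 Truncating Completely Random Measures

### 2.1 Completely Random Measures

We consider CRMs $\sum_iJ_i\delta_{Z_i}$ in which the locations $Z_i$ are i.i.d. and the jumps $J_i$ form an independent Poisson process on $(0,\infty)$ with intensity $\rho$. A *jump intensity* is any measure $\rho$ with $\int\min(1,v)\rho(dv)<\infty$. The total mass parameter is absorbed in $\rho$. The tail and the Laplace exponent are
$$N(y)=\rho((y,\infty)),\qquad \psi(z)=z\int_0^\infty e^{-zy}N(y)\,dy .$$
We say that $\rho$ has *activity* $\theta\in(0,\infty)$ if $N(y)\sim\theta\log(1/y)$ as $y\to0$. By Karamata's Tauberian theorem and the monotone density theorem [3, Sect. 1.7], this is equivalent to $\psi(c)\sim\theta\log c$ as $c\to\infty$.

The superposed gamma process [14, 17] and the beta process have jump densities
$$a\,\frac{1-e^{-\eta v}}{1-e^{-v}}\,\frac{e^{-v}}{v}\qquad\text{and}\qquad a\eta\,\frac{(1-v)^{\eta-1}}{v}\,\mathbf 1_{v<1},\qquad a,\eta>0 .$$
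Both are asymptotic to $a\eta/v$ at zero, so both have activity $a\eta$.

### 2.2 Ferguson and Klass Representation

Let $h(t)=\inf\{y>0:N(y)\le t\}$ and let $\xi_1<\xi_2<\cdots$ be a unit rate Poisson process. The ordered jumps are $J_i=h(\xi_i)$, and $T_M=\sum_{i>M}J_i$. Fix $M\ge1$ and put $\varphi(t)=t^M/M!$. For $t\geq0$ and $\operatorname{Re}z>0$ define
$$\psi(t,z)=\int_t^\infty(1-e^{-zh(v)})\,dv=z\int_0^\infty e^{-zy}(N(y)-t)_+\,dy,$$
$$b(t,z)=\int_0^te^{-zh(v)}dv=t-\psi(z)+\psi(t,z).$$
Conditioning on $\xi_M$, whose density is $\varphi'(t)e^{-t}$, gives the known formula (see [5, 13])
$$\mathbb E e^{-zT_M}=\int_0^\infty\varphi'(t)e^{-t-\psi(t,z)}dt=e^{-\psi(z)}I(z),\qquad I(z)=\int_0^\infty\varphi'(t)e^{-b(t,z)}dt. \tag{1}$$
For real $c>0$ we have $(t-\psi(c))_+\le b(t,c)\le t$, and hence
$$1\le I(c)\le\sum_{j=0}^M\psi(c)^j/j!. \tag{2}$$

## 3 Identification from the Truncation Error

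Call $\rho$ *identified at level $M$* if no other jump intensity gives the same law of $T_M$.

**Theorem 1** *Let $M\ge1$ and $0<\theta<\infty$.*

*(i) If $\theta<1$, every jump intensity of activity $\theta$ is identified at level $M$.*

*(ii) If $\rho$ has a density near zero with $v\rho(v)\to\theta$ as $v\to0$, then $\rho$ is identified at level $M$.*

*(iii) If $\theta\ge1$, there are distinct jump intensities $\rho_0,\rho_1$ of activity $\theta$ with the same law of $T_M$. Given any jump intensity with tail $N$ and any $\varepsilon>0$, they can be chosen so that their tails satisfy $\int_0^\infty e^{-y}|N_i(y)-N(y)|\,dy\le\varepsilon$.*

### 3.1 Uniqueness

Let $\rho_0$ satisfy the assumption of (i) or (ii), and let $\rho_1$ be any jump intensity with the same law of $T_M$. Subscripts $0$ and $1$ refer to these two intensities.

**Lemma 1** *The intensity $\rho_1$ has activity $\theta$, and $\psi_1(c)-\psi_0(c)\to0$ as $c\to\infty$.*

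*Proof* By (1) and (2), $\psi_1(c)\sim\psi_0(c)\sim\theta\log c$. So $\rho_1$ has activity $\theta$, and
$$\log(1/h_i(t))\sim t/\theta\qquad(t\to\infty). \tag{3}$$
For $t\le(1-\varepsilon)\theta\log c$ and large $c$, it follows that $b_i(t,c)\le t\exp(-c^{\varepsilon/2})$. Together with (2), this gives $I_i(c)\sim\varphi(\theta\log c)$. Finally $\psi_1-\psi_0=\log(I_1/I_0)$. $\square$

In case (i), choose $\kappa\in(1,1/\theta)$ and $L\ge1$ with $\kappa(1-e^{-L})\ge1$. In case (ii), take $\kappa=1/(2\theta)$ and $L=1$. Then choose an even integer $p$ and $q_0\in(0,1)$ with
$$\kappa\theta+q_0<1-1/p. \tag{4}$$
For a function $f$ on $(0,\infty)$ with Laplace transform $\hat f$, let
$$[f]_c=\Big(\int_{\mathbb R}|\hat f(c+i\omega)|^p\,d\omega\Big)^{1/p}.$$
We use four classical facts [9], with constants depending only on $p$.

* **(F1)** Hausdorff–Young: $[f]_c\le C\|e^{-cy}f(y)\|_{L^{p/(p-1)}}$.
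* **(F2)** For any interval $J$, $[f\mathbf 1_J]_c\le C\sup_{y\in J}e^{(c'-c)y}\,[f]_{c'}$. Indeed, indicators of intervals are uniformly bounded $L^p$ multipliers by M. Riesz's theorem, and a positive monotone function on $J$ is a mixture of such indicators.
* **(F3)** If $0\le f\le g$, then $[f]_c\le[g]_c$. This is Plancherel's formula applied to the $p/2$-fold convolution.
* **(F4)** The nontangential maximal function $f^*(\omega)=\sup\{|\hat f(z)|:|\operatorname{Im}z-\omega|\le2(\operatorname{Re}z-c)\}$ satisfies $\|f^*\|_{L^p}\le C[f]_c$.

Set
$$u=N_1-N_0,\qquad u_t=(N_1-t)_+-(N_0-t)_+,\qquad D_t(z)=z\hat u_t(z),\qquad A(c)=[u]_c .$$
By (1), equality of the two laws reads
$$\int_0^\infty\varphi'(t)e^{-b_0(t,z)}\big(e^{-D_t(z)}-1\big)\,dt=0. \tag{5}$$
Moreover,
$$D_0(z)-D_t(z)=b_0(t,z)-b_1(t,z). \tag{6}$$
The main step shows that any suitable envelope for $A$ improves itself.

**Lemma 2** *There is $x_0>0$ with the following property. Let $q\ge q_0$ and $c\ge q/x_0$, and suppose that*
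$$A(c')\le B\,e^{-\kappa(\psi_0(c')-\psi_0(c))}\times\begin{cases}(c/c')^{q},&c'\ge c,\\ (c/c')^{2q},&c/2\le c'\le c.\end{cases} \tag{7}$$
*Then $A(c)\le B/2$.*

*Proof* Put $x=q/c\le x_0$, $n=\theta\log(1/x)$ and $n_-=(1-\varepsilon)n$, where $\varepsilon\in(0,1/2)$ will be chosen below. Constants do not depend on $q,c,t,B$. The symbol $o(1)$ refers to $x_0\to0$ for fixed $\varepsilon$, uniformly in $q$ and $c$. By Lemma 1 we may assume $|\psi_1-\psi_0|\le1/2$ on $[c,\infty)$.

Write $b_i(t)=b_i(t,c)$ and $b=b_0+b_1$. Let $h_-(t)\le h_+(t)$ be the two numbers $h_0(t),h_1(t)$ in increasing order. Then $u_t=u$ on $(0,h_-)$ and $u_t=0$ on $[h_+,\infty)$. On $[h_-,h_+)$, the function $u$ has constant sign, $u_t$ lies between $0$ and $u$, and $|u_t|$ is nonincreasing.

*Step 1: the small jumps.* Let $y$ be the median of $h_-(t)$, $1/c$ and $h_+(t)$. Set $c'=c+L/y$ and $G(t)=\psi_0(c')-\psi_0(c)$. We claim that
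$$[u_t]_c\le CBe^{-\kappa G(t)}\min\{1,(h_+(t)/x)^{q_0}\}, \tag{8}$$
$$\min(b_0(t),b_1(t))\le\frac{G(t)+1}{1-e^{-L}},\qquad b(t)\le7(G(t)+1). \tag{9}$$

Let $J=[h_-,\min(h_+,h_-+1/c))$, which is contained in $(0,2y]$. By monotonicity, $|u_t|$ on $[h_-,h_+)$ is dominated by the sum of the translates of $|u|\mathbf 1_J$ by $j/c$, $j\ge0$. Translation by $j/c$ multiplies $[\cdot]_c$ by $e^{-j}$. So (F3), (F2) and (7) give
$$[u_t]_c\le[u\mathbf 1_{(0,h_-)}]_c+2[u\mathbf 1_J]_c\le CA(c')\le CBe^{-\kappa G}\Big(1+\frac{Lx}{qy}\Big)^{-q}.$$
The last factor decreases with $q$, and $y\le h_+$. This proves (8).

For each $i$,
$$G+1\ge\psi_i(c')-\psi_i(c)=\int_0^\infty e^{-ch_i(v)}\big(1-e^{-Lh_i(v)/y}\big)\,dv .$$
If $h_i(t)\ge y$, which holds for at least one $i$, the range $v\le t$ gives $G+1\ge(1-e^{-L})b_i(t)$. If $h_i(t)<y$, then $y\le1/c$, and the range $v>t$ gives $G+1\ge e^{-1}\psi_i(t,c)$. In that case
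$$b_i(t)\le b_{1-i}(t)+\tfrac12+\psi_i(t,c)\le b_{1-i}(t)+\tfrac12+e(G+1).$$
This proves (9).

*Step 2: the large jumps.* Uniformly in $t\le n_-$,
$$b(t)=o(1),\qquad[u-u_t]_c=o(1)B. \tag{10}$$
Indeed $h_-(t)\ge x^{1-\varepsilon/2}$ by (3), so $b(t)\le2n\exp(-q_0x^{-\varepsilon/2})$. Now take $c'=c(1-x^{\varepsilon/4}/q)$. Applying (F2) on $[h_+,\infty)$, and (F3) and (F2) on $[h_-,h_+)$, we get
$$[u-u_t]_c\le Ce^{-(c-c')h_-}A(c')\le C\exp(-x^{-\varepsilon/4})A(c').$$
The ratio $(c/c')^{2q}$ is bounded. By concavity, so is $\psi_0(c)-\psi_0(c')\le x^{\varepsilon/4}\psi_0(q/x)/q$. Hence $A(c')\le CB$, and (10) follows.

*Step 3: a bound at each frequency.* Fix $r$ with $r^{-q_0}\le1/16$, and let $K\ge1$. For $\lambda=c+i\omega$, put $\lambda'=rc+i\omega$ if $|\omega|\ge rc$, and $\lambda'=rc$ otherwise. The segment $\Sigma$ from $\lambda$ to $\lambda'$ lies in the cone of (F4), and $|z|\le r|\lambda|$ on it. Let $S_t=\sup_\Sigma|D_t|$. By (6),
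$$S_t\le r|\lambda|u_t^*(\omega),\qquad|S_t-S_{t'}|\le|b(t)-b(t')|.$$
The function $b$ increases continuously from $0$ to $\infty$. We distinguish two cases.

Suppose first that $S_t>1$ for some $t$ with $b(t)\ge K$. Then $S_{t'}\ge S_t/2$ whenever $b(t)\le b(t')\le b(t)+1/2$. Therefore
$$|D_0(\lambda)|\le(1+b(t))S_t\le4\int_{\{b\ge K\}}(1+b(t'))S_{t'}\,db(t'). \tag{11}$$

In the remaining case $S_t\le K+1$ for all $t$. We claim that
$$|e^{-b_0(t,z)}|\le C_Ke^{\kappa G(t)},\qquad z\in\Sigma. \tag{12}$$
Under (i), identity (6) bounds the left side by $e^{2K+2}e^{\min(b_0(t),b_1(t))}$, and (9) applies. Under (ii), choose $v_0$ such that $|\rho_0(v)-\theta/v|\le\kappa\rho_0(v)/7$ on $(0,v_0]$. For $0<v_1<v_0$,
$$\operatorname{Re}\int_{v_1}^{v_0}e^{-zv}\,\frac{dv}{v}\ge-2,$$
because the real part of the integrand is positive for $v\le1/|\operatorname{Im}z|$ and the second mean value theorem bounds the rest. Thus $\operatorname{Re}b_0(t,z)\ge-C-\kappa b_0(t)/7$, and (9) again gives (12).

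Split (5) at $t=n_-$ and use (10) and (12). For $z\in\Sigma$ we obtain $|e^{-D_0(z)}-1|\le C_K\Theta$, where
$$\Theta=\frac1{\varphi(n_-)}\Big\{\int_0^{n_-}\varphi'(t)\sup_\Sigma|D_0-D_t|\,dt+\int_{n_-}^\infty\varphi'(t)e^{\kappa G(t)}S_t\,dt\Big\}.$$
If $C_K\Theta\ge1/2$, then $|D_0(\lambda)|\le K+1\le2(K+1)C_K\Theta$. If not, continuity gives a single integer $k$ such that $|D_0-2\pi ik|\le2C_K\Theta<1$ on all of $\Sigma$. When $\lambda'$ is real, so is $D_0(\lambda')$, and $k=0$. Otherwise $|D_0(\lambda)|\le|D_0(\lambda')|+4C_K\Theta$ and $|\lambda'|\le2|\lambda|$. After enlarging $C_K$, we have in all these situations
$$|\hat u(\lambda)|\le2|\hat u(rc+i\omega)|+C_K\Theta/|\lambda|. \tag{13}$$

*Step 4: integration.* For every $\omega$, either (11) or (13) holds. Take $L^p$ norms in $\omega$, and use Minkowski's inequality, (F4) and (7)–(10):
$$\frac{A(c)}B\le\frac18+C\int_K^\infty(1+b)e^{-\kappa b/7}db+C_K\Big\{o(1)+\frac1{\varphi(n_-)}\int_{n_-}^\infty\varphi'(t)\min\{1,(h_+(t)/x)^{q_0}\}\,dt\Big\}.$$
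For $t\ge(1+\varepsilon)n$, (3) gives $h_+(t)/x\le e^{-\varepsilon t/(4\theta)}$. So the expression in braces is at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^M-1+o(1)$. Choosing first $K$ large, then $\varepsilon$ small, then $x_0$ small, makes the right side at most $1/2$. $\square$

*Proof of Theorem 1 (i) and (ii)* We have $|u(y)|\le C\log(2+1/y)$. By (F1) and (4), $A(c)e^{\kappa\psi_0(c)}c^{q_0}$ is bounded on $[2,\infty)$. Let $A_*=\sup_{c\ge2}A(c)$ and $c_q=q/x_0$, with $x_0$ so small that $c_{q_0}\ge4$.

Suppose that $A(c)e^{\kappa\psi_0(c)}c^q$ is bounded on $[c_q/2,\infty)$. For $\bar c\ge c_q$ put
$$W(c)=e^{\kappa\psi_0(c)}c^q\min(c,\bar c)^q,\qquad S=\sup_{c\ge c_q/2}A(c)W(c)<\infty .$$
At each $c\ge c_q$, (7) holds with $B=S/W(c)$, so $A(c)W(c)\le S/2$. The supremum can therefore be restricted to $[c_q/2,c_q]$, and $S\le A_*W(c_q)$. Letting $\bar c\to\infty$, we get
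$$A(c)e^{\kappa\psi_0(c)}c^{2q}\le A_*e^{\kappa\psi_0(c_q)}c_q^{2q},\qquad c\ge c_q .$$
So the supposition also holds for $2q$. By induction, $A(2c_q)\le4^{-q}A_*$ for all $q=2^jq_0$. By (F2),
$$[u\mathbf 1_{(0,x_0/2)}]_2\le Ce^qA(2c_q)\longrightarrow0 .$$
Hence $N_0=N_1$ on $(0,x_0/2)$.

It remains to show that equality on $(0,x)$ implies equality on $(0,2x)$. Under this assumption the intensities agree on $(0,x)$ and give the same mass to $[x,\infty)$. Let $Q$ be the common law of the sum of the jumps below $x$. The event that at most $M$ jumps lie in $[x,\infty)$ contributes equally to both laws of $T_M$. If more than $M+1$ jumps lie there, then $T_M\ge2x$. If exactly $M+1$ do, then $T_M$ is their minimum plus an independent variable with law $Q$.

Hence $(\sigma_0-\sigma_1)*Q=0$ on $[0,2x)$. Here $\sigma_0,\sigma_1$ are measures on $[x,\infty)$ of equal mass, with $\sigma_i((y,\infty))=N_i(y)^{M+1}$ for $y\ge x$. By Titchmarsh's theorem [10, Sect. 4.3], left endpoints of supports add under convolution. Since $0$ is in the support of $Q$, we obtain $\sigma_0=\sigma_1$ on $[x,2x)$, and so $N_0=N_1$ there. $\square$

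### 3.2 Sharpness of the Threshold

We build two finite intensities from the small jumps upward. They start with a tiny discrepancy, and each new block of jumps is corrected so that no further discrepancy arises. A block of mass about $m$ can multiply the size of the correction by nearly $e^m$. It spans a range of scales of ratio about $e^{m/\theta}$, so the corrections can grow in relative terms when $\theta\ge1$. Notation introduced from here on is independent of Sect. 3.1.

Products of finite measures on $[0,\infty)$ are convolutions, with $1=\delta_0$ and $e^\mu=\sum_j\mu^j/j!$. We write
$$\|f\|_a=\int e^{ay}|f|(dy),\qquad\langle f\rangle_j=\int y^jf(dy),$$
and $\mu_{\le y},\mu_{>y}$ for restrictions. Each $\|\cdot\|_a$ is submultiplicative. For absolutely continuous $\mu$, define
$$R_n(\mu)=\int\varphi(n-\mu[0,y])\,\delta_ye^{\mu_{\le y}}\mu(dy)=\int\varphi(n-\mu[0,y])\,d_y\,e^{\mu_{\le y}}. \tag{14}$$
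If $\mu\ge0$ has mass $n$, conditioning on $J_{M+1}=y$ shows that $e^{-n}R_n(\mu)$ is the law of $T_M$ restricted to $(0,\infty)$. The restriction of $R_n(\mu)$ to $[0,x]$ depends only on $\mu_{\le x}$, and
$$R_n(\mu)=R_n(\mu_{\le x})+e^{\mu_{\le x}}R_{n-\mu[0,x]}(\mu_{>x}). \tag{15}$$
The map $(n,\mu)\mapsto R_n(\mu)$ is entire, with $\|R_n(\mu)\|_a\le\varphi(|n|+\|\mu\|_a)\|\mu\|_ae^{\|\mu\|_a}$. Cauchy's estimates therefore bound its derivatives.

**Partial pairs.** Fix a total mass $n_*$ and a *seed* $H_*=1+\epsilon(\delta_\tau-1)$, with $\epsilon$ real and $\tau>0$. A *partial pair on $[0,x]$* consists of positive absolutely continuous measures $\rho_0,\rho_1$ on $[0,x]$ such that the remaining masses $n_i=n_*-\langle\rho_i\rangle_0$ are positive and
$$H_*R_{n_*}(\rho_1)=R_{n_*}(\rho_0)\quad\text{on }[0,x].$$
Attach to it the measures
$$H=H_*e^{\rho_1-\rho_0},\qquad\Delta=e^{-\rho_0}\big(H_*R_{n_*}(\rho_1)-R_{n_*}(\rho_0)\big).$$
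Thus $\Delta$ is absolutely continuous and carried by $[x,\infty)$. Taking total masses in (14) gives
$$\langle H\rangle_0=e^{n_0-n_1},\qquad\langle\Delta\rangle_0=e^{n_0}\int_{n_1}^{n_0}\varphi(t)e^{-t}dt. \tag{16}$$
All these objects commute with dilations. Norms and moments attached to a partial pair on $[0,x]$ are computed with $x$ as the unit of length.

**Extension.** Take a partial pair on $[0,1]$ and a positive absolutely continuous *block* $\mu$ carried by $[1,s]$. We look for an absolutely continuous signed measure $\nu=\nu^+-\nu^-$ on $[1,\infty)$ with
$$\Delta+HR_{n_1}(\mu+\nu^+)-R_{n_0}(\mu+\nu^-)=0. \tag{17}$$
We then add $\pi_0=\mu+\nu^-_{\le s}$ to $\rho_0$ and $\pi_1=\mu+\nu^+_{\le s}$ to $\rho_1$. By (15), the result is a partial pair on $[0,s]$, provided the remaining masses stay positive. Its attached measures are
$$\tilde H=He^{\nu_{\le s}},\qquad\tilde\Delta=e^{-\pi_0}\big(\Delta+HR_{n_1}(\pi_1)-R_{n_0}(\pi_0)\big). \tag{18}$$

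To solve (17), fix a reference value $\bar n$ and put $n=\bar n-\langle\mu\rangle_0$ and $n(y)=\bar n-\mu[0,y]$. Let $F=e^{-\mu}R_{\bar n}(\mu)$, and let $\Lambda$ be $e^{-\mu}$ times the derivative of $R_{\bar n}$ at $\mu$. Differentiating the second form of (14) and integrating by parts gives
$$\Lambda\nu=\varphi(n)\nu+\int\varphi'(n(y))\big(\nu_{\le y}-\nu[0,y]\delta_y\big)e^{-\mu_{>y}}\mu(dy). \tag{19}$$
Multiplied by $e^{-\mu}$, equation (17) becomes
$$\Lambda\nu+(H-1)F+\mathcal E(\nu)=0. \tag{20}$$
Suppose that $\|H-1\|_a$ and $|n_i-\bar n|$ are at most $\varrho\le1/2$. By Taylor's formula, on the ball $\|\nu\|_a\le\varrho$,
$$\|\mathcal E(\nu)\|_a\le C_*\big(\|\Delta\|_a+|n_1-n_0|+\varrho^2\big),\qquad\operatorname{Lip}(\mathcal E)\le C_*\varrho. \tag{21}$$
Here $C_*$ is a constant multiple of $e^{\|\mu\|_a}$ times one plus a bound for the first two derivatives of $HR_n(\mu)$ near $(1,\bar n,\mu)$. We have used that $\nu\mapsto\nu^\pm$ are $1$-Lipschitz.

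Fix $\theta\ge1$ and a large number $w_0$, and define
$$m_k=\lceil\log^2w_k\rceil,\qquad w_{k+1}=w_k+m_k+1,\qquad s_k=e^{m_k/\theta}w_k^{-3}.$$
Note that $m_{k+1}-m_k\in\{0,1\}$. Say that a partial pair has property $P(k)$ if, with $d=\langle H\rangle_1$,
$$\|H-1\|_1+|n_0-w_{k+1}|\le e^{m_k}|d|,\qquad\int y^2e^y|H|(dy)\le w_k^{-4}|d|,\qquad\|\Delta\|_1\le e^{-12m_k}|d| .$$

**Lemma 3** *If $w_0$ is large enough, there are numbers $\Gamma_k$ with $|\Gamma_k|\ge e^{m_k}/(m_kw_k)$ for which the following holds. Let $k\ge1$. A partial pair on $[0,1]$ with property $P(k)$ and $0<|d|\le e^{-12m_k}$ extends to a partial pair on $[0,s_k]$ with property $P(k-1)$. The new value of $d$ is $(\Gamma_k/s_k)\,d\,(1+\epsilon_k)$, where $|\epsilon_k|\le w_k^{-2}$.*

*Proof* Write $n=w_k$, $\bar n=w_{k+1}$, $m=m_k$, $s=s_k$ and $\|\cdot\|=\|\cdot\|_{1/m}$. The notation $\tilde O(g)$ means bounded by $m^Cg$ for a fixed $C$. Powers of $m$ are $n^{o(1)}$, and powers of $n$ are $e^{o(m)}$.

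*Step 1: the block.* The two sums $\sum_{j=0}^{\ell}(-m)^j/j!$ with $\ell\in\{m-1,m\}$ differ by $m^m/m!$. Choose $\ell$ so that the corresponding sum $U$ satisfies
$$|U|\ge\frac{m^m}{2\,m!}\ge\frac{e^{m-1}}{2\sqrt m}.$$
Let $\chi$ be a smooth probability density supported in $[0,1]$. Let $\alpha$ have density $4m^2\chi(4m(y-1))$ and let $\beta$ have density $4\chi(4(y-\ell-\frac12))$. Put $\mu=\alpha+\beta$. Then $\langle\mu\rangle_0=m+1$, $\|\beta\|\le3$ and $\|\mu\|\le m+6$. For $j\le m$, the measure $\alpha^j$ is carried by $[j,j+\frac14]$. Therefore
$$(1-e^{-\mu})[0,y]=\begin{cases}\alpha[0,y],&y\in\operatorname{supp}\alpha,\\1-U+\beta[0,y],&y\in\operatorname{supp}\beta.\end{cases} \tag{22}$$

*Step 2: the linear equation.* Introduce the norm $|||f|||=e^m\|f_{\le2}\|+\|f\|$, and let $\nu$ be carried by $[1,\infty)$. Consider the measure $(\nu_{\le y}-\nu[0,y]\delta_y)e^{-\mu_{>y}}$ in (19). On $[0,2]$ it agrees with its first factor. For $y\in\operatorname{supp}\alpha$, its two factors have norms at most $3\|\nu_{\le2}\|$ and $e^{m+6}$. For $y\in\operatorname{supp}\beta$, they have norms at most $4\|\nu\|$ and $e^3$. In both cases its triple norm is $O(|||\nu|||)$. Since $\varphi'(n(y))/\varphi(n)\sim M/n$, we conclude that
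$$\Lambda=\varphi(n)\big(\mathrm{Id}+O(m/n)\big)\quad\text{as an operator for }|||\cdot|||. \tag{23}$$
In particular, $\|\Lambda^{-1}f\|\le4e^m\|f\|$.

Put $g(y)=\varphi(n(y))/\varphi(n)-1$. This function and its first two derivatives are $\tilde O(1/n)$. Expanding $F=\int\varphi(n(y))\delta_ye^{-\mu_{>y}}\mu(dy)$ gives
$$\frac F{\varphi(n)}=1-e^{-\mu}+F_1,\qquad F_1=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\int g(\min_iy_i)\,\delta_{y_1+\dots+y_j}\,\mu(dy_1)\cdots\mu(dy_j).$$
Translating the $j$th term by $t$ amounts to translating every $y_i$ by $t/j$. So derivatives of its density of order at most two have norm $\tilde O(1/n)\|\mu\|^j/j!$. Only $j=1$ contributes on $[0,2]$. Consequently, for $i\le2$,
$$|||F_1^{(i)}|||=\tilde O(e^m/n),\qquad|||(1-e^{-\mu})^{(i)}|||=\tilde O(e^m).$$
By (23), the measure $\nu_*=\Lambda^{-1}F'$ satisfies
$$\|\nu_*-(1-e^{-\mu})'\|=\tilde O(e^m/n),\qquad\|\nu_*\|=\tilde O(e^m). \tag{24}$$

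*Step 3: the gain.* Define $\Gamma_k=1+\langle\nu_*\rangle_1$ and $V(y)=\int(y-v)_+\,\nu_*(dv)$. Take first moments in $\Lambda\nu_*=F'$. Since $\langle F'\rangle_1=-\langle F\rangle_0=O(\varphi(n))$, formula (19) gives
$$\Gamma_k=O(1)+\int\frac{\varphi'(n(y))}{\varphi(n)}\,e^{-\mu(y,\infty)}V(y)\,\mu(dy).$$
By (24), $V(y)=(1-e^{-\mu})[0,y]+\tilde O(e^m/n)$ on the support of $\mu$. Using (22),
$$\Gamma_k=-(1-e^{-1})\,MU/n+\tilde O(e^m/n^2).$$
This proves the lower bound on $|\Gamma_k|$.

*Step 4: the nonlinear equation.* By (16), $|n_1-n_0|\le e^{-12m}|d|$. Taylor's formula gives
$$|||\delta_tF-F+tF'|||\le t^2e^{t/m}|||F''|||.$$
Integrate this against $H(dt)$, and use $P(k)$, (16) and (23):
$$\|\Lambda^{-1}((H-1)F)+d\,\nu_*\|=\tilde O(e^mn^{-4}|d|).$$
In (21) we may take $C_*=e^{3m}$ and $\varrho=e^{2m}|d|\le e^{-10m}$. On the ball of radius $\varrho$, the map $\Lambda^{-1}\mathcal E$ is then bounded by $12e^{-4m}|d|$ and has Lipschitz constant at most $4e^{-6m}$. By the contraction principle, (20) has a solution with
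$$\|\nu-d\,\nu_*\|=\tilde O(e^mn^{-4}|d|),\qquad\|\nu\|=\tilde O(e^m|d|).$$

*Step 5: the new pair.* We have $\|\tilde H-H-\nu_{\le s}\|=O(\varrho^2)$ and $|\langle\nu_{>s}\rangle_1|\le se^{-s/m}\|\nu\|$. Also $|\langle f\rangle_1|\le m\|f\|$ for every $f$. Thus
$$\langle\tilde H\rangle_1=\Gamma_kd+\tilde O(e^mn^{-4}|d|)=\Gamma_kd\,\big(1+\tilde O(n^{-3})\big).$$
The new value of $d$ is $\tilde d=\langle\tilde H\rangle_1/s$, as claimed. It follows that $e^m|d|\le2mns|\tilde d|$, and so
$$\|\tilde H-1\|+|\tilde n_0-n|=\tilde O(e^m|d|)=\tilde O(ns|\tilde d|).$$
Since $\theta\ge1$, we have $ns\le e^m/n^2$, which gives the first condition of $P(k-1)$. The second follows from
$$s^{-2}\int y^2e^{y/s}|\tilde H|(dy)\le Cm^2s^{-2}\|\tilde H-1\|=\tilde O(n|\tilde d|/s).$$
Finally, subtracting (17) from the bracket in (18) shows that $\|\tilde\Delta\|\le e^{O(m)}|d|$. As $\tilde\Delta$ is carried by $[s,\infty)$, we have $\|\tilde\Delta\|_{1/s}\le e^{1-s/m}\|\tilde\Delta\|$. Since $|d|\le|\tilde d|$, the third condition holds. $\square$

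The next lemma places the mass that is left. For a partial pair, put
$$\zeta=\max\big(\|H-1\|_1,\ n_0^{-M-1}\|\Delta\|_1\big).$$

**Lemma 4** *Let $\mu\ge0$ be absolutely continuous, with bounded support in $[1,\infty)$ and mass less than $1$. Let $w>0$. There are $C,\zeta_0>0$ and $s\ge2$ such that every partial pair on $[0,1]$ with $n_0\le w$ and $\zeta\le\zeta_0$ extends to $[0,s]$ with*
$$\|\pi_i-n_0\mu\|_1\le Cn_0\zeta,\qquad|n_1/n_0-1|\le C\zeta,\qquad\tilde\zeta\le(1+Cn_0)\zeta .$$

*Proof* The bound on $n_1/n_0$ follows from (16). Use the block $n_0\mu$ with $\bar n=n_0$, write $\nu=n_0\bar\nu$, and divide (17) by $n_0^{M+1}$. The function
$$(r,\pi)\mapsto n_0^{-M-1}R_{n_0r}(n_0\pi)=\int\varphi(r-\pi[0,y])\,\delta_ye^{n_0\pi_{\le y}}\pi(dy)$$
and its first two derivatives are bounded near $(1,\mu)$, uniformly in $n_0\le w$. Rearranging (19) gives
$$n_0^{-M}\Lambda\bar\nu=\varphi(1-\mu[0,\cdot])\,\bar\nu+\int K_y\bar\nu\;\mu(dy),$$
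where the first term is a pointwise product and
$$K_y\bar\nu=\varphi'(1-\mu[0,y])\big\{\bar\nu_{\le y}(e^{-n_0\mu_{>y}}-1)-\bar\nu[0,y]\delta_ye^{-n_0\mu_{>y}}\big\}.$$
The multiplier in the first term is bounded below. The measure $K_y\bar\nu$ is carried by $[y,\infty)$ and has norm at most $C\|\bar\nu_{\le y}\|_1$. This is a Volterra operator, and the $j$th term of the Neumann series for its inverse has norm $O(C^j/j!)$. The inverse is therefore uniformly bounded.

For small $\zeta_0$, the contraction principle gives a solution with $\|\bar\nu\|_1\le C\zeta$. By (18),
$$\|\tilde H-1\|_1\le(1+Cn_0)\zeta,\qquad\|\tilde\Delta\|_{1/s}\le Ce^{1-s}n_0^{M+1}\zeta,$$
with $C$ independent of $s$. Both new remaining masses are at least $n_0(1-\langle\mu\rangle_0)/2$. It suffices to take $s$ large. $\square$

*Proof of Theorem 1 (iii)* Choose an absolutely continuous measure $\mu_*$, compactly supported in $(0,\infty)$, whose tail is within $\varepsilon/4$ of $N$ in $L^1(e^{-y}dy)$. Take $w_0>\langle\mu_*\rangle_0+\varepsilon$ large enough for Lemma 3. Let $x_0>0$ and $x_k=x_0/(s_1\cdots s_k)$. Then
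$$\log(1/x_k)\sim w_k/\theta,\qquad w_{k+1}\sim w_k. \tag{25}$$
Define $\bar N=w_{k+1}+1$ on $[x_k,x_{k-1})$ for $k\ge1$, and $\bar N=w_1+1$ on $[x_0,\infty)$. Fix $x_0$ so small that $\mu_*$ is carried by $[2x_0,\infty)$ and $\int_0^{2x_0}\bar N\le\varepsilon/4$.

Let $\bar d_0>0$ be small, and define $\bar d_k=\bar d_{k-1}s_k/\Gamma_k$. Since $|\Gamma_k|/s_k\ge w_k^2/m_k\ge e^{12}$, we have $2|\bar d_k|\le e^{-12m_k}$ for all $k$, provided this holds for $k=0$.

For each $K\geq1$, start from the empty pair on $[0,x_K]$ with $n_*=w_{K+1}$. In units of $x_K$, take the seed with $\tau=w_K^{-5}$ and $\epsilon=\bar d_K/\tau$. This pair has property $P(K)$ with $d=\bar d_K$. Also $\epsilon\to0$ as $K\to\infty$, because $\bar d_K$ decays geometrically and $w_K$ grows polynomially.

Apply Lemma 3 for $k=K,\dots,1$. As $\sum_kw_k^{-2}$ is small, $d/\bar d_k$ stays in $[1/2,2]$, so each application is legitimate. We reach a partial pair on $[0,x_0]$ with property $P(0)$ and $d\in[\bar d_0/2,2\bar d_0]$. Its value of $\zeta$ is $O(\bar d_0)$, uniformly in $K$.

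Now apply Lemma 4 once, with $w_1\mu$ equal to $\mu_*$ plus the uniform measure on $[x_0,2x_0]$ of mass $w_1-\langle\mu_*\rangle_0-\varepsilon/4$. Then apply it repeatedly with $\mu$ equal to half the uniform distribution on $[1,2]$, in the current unit. Each repetition multiplies $n_0$ by at most $2/3$, so the product of the factors $1+Cn_0$ converges. For small enough $\bar d_0$, the procedure thus continues forever with $\zeta=O(\bar d_0)$. The endpoints tend to infinity and do not depend on $K$.

We obtain finite intensities $\rho_0^K,\rho_1^K$, both of mass $n_*$, with
$$H_*R_{n_*}(\rho_1^K)=R_{n_*}(\rho_0^K).$$
Their laws of $T_M$ have the same atom at zero and differ by at most $2|\epsilon|$ in total variation. Their tails $N_i^K$ have the following properties.

* They are bounded by $\bar N$ and tend to zero at infinity uniformly in $K$.
* They are at least $w_k-1$ on $[x_k,x_{k-1})$ for $k\le K$.
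* On $[2x_0,\infty)$ they are within $\varepsilon/2$ of the tail of $\mu_*$, if $\bar d_0$ is small.

By Helly's theorem, along a subsequence they converge almost everywhere to the tails $N_0,N_1$ of two jump intensities. These have activity $\theta$ by (25) and satisfy the required approximation of $N$. By (1) and dominated convergence, they give the same law of $T_M$.

It remains to check that they differ. In units of $x_0$, the partial pair on $[0,x_0]$ satisfies
$$\int_0^1(N_1^K-N_0^K)\,dy=e^{n_1-n_0}d-\langle H_*\rangle_1+n_1-n_0 .$$
Here $\langle H_*\rangle_1\to0$ as $K\to\infty$, and $|n_1-n_0|\le e^{-12m_0}d$. The right side is therefore at least $\bar d_0/4$ for large $K$. This inequality passes to the limit, so $N_0\ne N_1$. $\square$

*Remark* The superposed gamma and beta processes are identified at every level and for all $a,\eta>0$. When $a\eta\ge1$, however, each is a limit of intensities of the same activity that are not identified at the given level. The theorem does not decide identification for intensities with a power law at zero, such as those of the stable and generalized gamma processes with positive index.

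### 3.3 Moment-Matching Criterion

The criterion of [1, 2] compares moments of the total mass. For the superposed gamma process, the moments of the discarded mass alone determine the jump intensity, and they do so continuously.

**Corollary 1** *Let $\rho$ be the intensity of a superposed gamma process with any $a,\eta>0$, and fix $M\ge1$. Let $\rho^{(j)}$ be arbitrary jump intensities such that every moment of $T_M$ under $\rho^{(j)}$ converges to the corresponding moment under $\rho$. Then $\psi^{(j)}\to\psi$ pointwise on $(0,\infty)$. In particular, no other jump intensity gives the same moments of $T_M$.*

*Proof* Under $\rho$, the error $T_M$ is bounded by the total mass, which has a finite exponential moment. So the laws of $T_M$ converge. By (1) and (2), the sequence $\psi^{(j)}(c)$ is bounded for each $c>0$. Along a subsequence of any given subsequence, $N^{(j)}$ converges almost everywhere to a nonincreasing function $N^\infty$, and
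$$\psi^{(j)}(c)\to\gamma c+c\int_0^\infty e^{-cy}N^\infty(y)\,dy$$
for some $\gamma\ge0$. Since $(N^{(j)}-t)_+=N^{(j)}-\min(N^{(j)},t)$, we may pass to the limit in (1). The Laplace transform of $T_M$ under $\rho$ thus equals $e^{-\gamma c}$ times expression (1) for $N^\infty$.

This transform decays only polynomially, so $\gamma=0$. It tends to $1$ as $c\to0$, so $N^\infty$ vanishes at infinity. Hence $N^\infty$ is the tail of a jump intensity, and Theorem 1 (ii) gives $N^\infty=N$. $\square$
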